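# The Minimax Rate of Regularized Kernel Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel canonical correlation analysis (CCA) with sample size $n$ and ridge $\varepsilon$ has a classical error bound of order $\varepsilon^{-3/2}n^{-1/2}$. Matrix concentration improves this to $\sqrt{\log n/(n\varepsilon)}$. We determine the correct order. For arbitrary bounded kernels, each regularized canonical correlation is estimated within $C\sqrt{\theta/(n\varepsilon)}$, and no estimator does better in the worst case. The index $\theta\in[1,1+\log(1/\varepsilon)]$ is an explicit function of the singular values of the conditional expectation operator between the two views. It stays bounded whenever these decay at any polynomial rate, even if the joint law has no density. The main tool is a self-normalized deviation inequality for cross-covariances in which $\theta$ replaces the logarithm in Rudelson's inequality.

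## 1 Introduction

Kernel CCA looks for nonlinear features of two views $X$ and $Y$ that are maximally correlated [1]. With a rich kernel and no ridge, it finds perfect correlations even between independent variables. The basic statistical question is how the error depends on the ridge and the sample size.

Fukumizu, Bach and Gretton [2] bounded the error by $O_P(\varepsilon^{-3/2}n^{-1/2})$. They deduced consistency for $\varepsilon\gg n^{-1/3}$ and asked whether this order can be improved. A recent survey still gives their condition [3].

One improvement is routine: whitening the features and applying Rudelson's inequality [4, 5] gives $\sqrt{\log n/(n\varepsilon)}$. That argument cannot go further. It needs both sample covariances to be accurate in every direction, which can fail when $n\varepsilon\ll\log n$. We bound the cross-covariance without this requirement, and find that the logarithm is governed by the dependence between the views.

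**Contribution.**

1. **A deviation inequality without logarithms.** The self-normalized cross-covariance deviates by at most $C\sqrt{\theta/(n\varepsilon)}$. We assume nothing about the kernels' eigenvalues or eigenfunctions.
2. **The minimax rate.** Kernel CCA estimates each regularized canonical correlation at this rate. A matching lower bound holds for all estimators.
3. **An exact threshold for every decay profile.** Given any bound on the singular values of the dependence, uniformly consistent estimation is possible exactly when $n\varepsilon/\theta\to\infty$.

*Table 1. Comparison of bounds. For graphs, the degree plays the role of $n\varepsilon$.*

| Assumptions / results | [2] | Whitening and [5] | Sparse graphs [6] | This paper |
|---|---|---|---|---|
| Arbitrary bounded kernels | ✓ | ✓ | ✗ | ✓ |
| Informative for some $n\varepsilon\ll\log n$ | ✗ | ✗ | ✓ | ✓ |
| Lower bound for all estimators | ✗ | ✗ | ✗ | ✓ |
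| Error | $\varepsilon^{-3/2}n^{-1/2}$ | $\sqrt{\frac{\log n}{n\varepsilon}}$ | $\frac1{\sqrt{n\varepsilon}}$ | $\sqrt{\frac{\theta}{n\varepsilon}}$ |

**Organization of Paper.** Section 2 describes applications and Section 3 gives the definitions. Section 4 states the results, and Section 5 compares them with earlier work. Appendices A and B collect notation and standard tools. Appendix C contains the proofs.

## 2 Applications

**Application: Comparing Frozen Representations.** Two fixed encoders with outputs in the unit ball define two bounded kernels. Kernel CCA is then ridge CCA between their outputs. Our bound does not depend on their widths.

**Application: Co-occurrence Tables.** For discrete views and the kernel $\mathbf 1\{x=x'\}$, kernel CCA is a regularized correspondence analysis with pseudo-count $n\varepsilon$. The bound allows arbitrarily uneven row and column frequencies.

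**Application: Independence Testing.** Independent views have $\theta=1$. Rejecting when the top empirical correlation exceeds $C/(\alpha\sqrt{n\varepsilon})$ therefore has level $\alpha$, for all marginals and all kernels bounded by one.

## 3 Preliminary

### 3.1 The Data

The sample $\mathbf Z=(Z_i)_{i\le n}$ consists of i.i.d. pairs $Z_i=(X_i,Y_i)$ with law $P$ and marginals $P_X,P_Y$. We write $Pu$ and $P_nu$ for population and sample means.

The kernels $k_X,k_Y$ are measurable and at most $1$ on the diagonal. Their reproducing kernel Hilbert spaces $\mathcal H_X,\mathcal H_Y$ are separable. We fix $\varepsilon\in(0,1]$ and put $t=n\varepsilon$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.2 The Estimator

Let $\Sigma_X,\Sigma_Y,\Sigma_{YX}$ be the centered covariance operators, so that $\langle g,\Sigma_{YX}f\rangle=\operatorname{Cov}(f(X),g(Y))$. Put $\Gamma_X=\Sigma_X+\varepsilon I$ and $\Gamma_Y=\Sigma_Y+\varepsilon I$. Hats denote empirical versions.

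**Definition 3.1 (Regularized Canonical Correlations).** Let
$$V_\varepsilon=\Gamma_Y^{-1/2}\Sigma_{YX}\Gamma_X^{-1/2},\qquad \hat V=\hat\Gamma_Y^{-1/2}\hat\Sigma_{YX}\hat\Gamma_X^{-1/2}.$$
Their singular values, in decreasing order, are $\rho_j,\hat\rho_j\in[0,1]$. If $\hat u_j,\hat v_j$ are the singular vectors of $\hat V$, the empirical canonical functions are $\hat f_j=\hat\Gamma_X^{-1/2}\hat u_j$ and $\hat g_j=\hat\Gamma_Y^{-1/2}\hat v_j$.

### 3.3 The Dependence Index

Let $T:L^2(P_X)\to L^2(P_Y)$ be the operator $Tu=\mathbb E[u(X)\mid Y]$. Put
$$s_j=\inf\{\|T-F\|:\operatorname{rank}F<j\}.$$
These are the singular values when $T$ is compact. Always $s_1=1$.

**Definition 3.2 (Dependence Index).**
$$\theta(P,\varepsilon)=\max_{1\le j\le1/\varepsilon}\frac{\log(ej)}{\log(e/s_j)}.$$
A term with $s_j=0$ is zero. The index does not depend on the kernels.

## 4 Main Result

Our deviation inequality needs only that a small set of values of $X$ is weakly tied to every set of values of $Y$.

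**Assumption 4.1 (Small Sets, with Parameter $\theta\ge1$).** There is a function $R(x)\ge1$ with $\mathbb ER(X)\le3$ such that, for all measurable $A,B$,
$$P(A\times B)\le7\max\{\mathbb E[R(X)\mathbf 1_A(X)],\varepsilon\}^{1/(4\theta)}\sqrt{P_X(A)P_Y(B)}.$$

By Lemma C.1, **every** law satisfies this with $\theta=\theta(P,\varepsilon)$.

**Theorem 4.2 (Self-Normalized Deviation Inequality).** Under Assumption 4.1, if $n\varepsilon\ge128\theta$, then
$$\mathbb E\sup_{f,g}|P_n(fg)-P(fg)|\lesssim\sqrt{\frac{\theta}{n\varepsilon}}.\tag{1}$$
The supremum is over $f\in\mathcal H_X$ and $g\in\mathcal H_Y$ with $\|f\|^2,\|g\|^2\le1/\varepsilon$ and $P_nf^2,P_ng^2\le1$. Consequently, with the covariance taken over a fresh pair,
$$\mathbb E\max_j|\hat\rho_j-\operatorname{Cov}(\hat f_j,\hat g_j)|\lesssim\sqrt{\frac{\theta}{n\varepsilon}}.\tag{2}$$

A *profile* is a sequence $1=\sigma_1=\sigma_2=\sigma_3\ge\sigma_4\ge\dots\ge0$. Define $\theta_\sigma(\varepsilon)$ as in Definition 3.2, with $\sigma_j$ in place of $s_j$.

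**Theorem 4.3 (Minimax Bounds).**

**(i) Upper Bound.** For every law, all bounded kernels as above, and all $n,\varepsilon,j$,
$$\mathbb E|\hat\rho_j-\rho_j|\lesssim\min\Big\{1,\sqrt{\frac{\theta(P,\varepsilon)}{n\varepsilon}}\Big\}.$$

**(ii) Lower Bound at a Given Index.** Let both kernels be the linear kernel on the unit ball of $\ell^2$. For $3\le\theta_0\le\log(1/\varepsilon)$,
$$\inf_{\check\rho}\sup_{P:\,\theta(P,\varepsilon)\le\theta_0}\mathbb E|\check\rho-\rho_1|\gtrsim\min\Big\{1,\sqrt{\frac{\theta_0}{n\varepsilon}}\Big\},$$
where the infimum is over all estimators.

**(iii) Lower Bound for a Given Profile.** For the same kernels, every profile $\sigma$, and $\varepsilon\le1/3$,
$$\inf_{\check\rho}\sup_{P:\,s_j\le\sigma_j\ \forall j}\mathbb E|\check\rho-\rho_1|\gtrsim\min\Big\{1,\frac{\theta_\sigma(\varepsilon)}{n\varepsilon}\Big\}.$$

*Sketch of proof.* We encode the places where $f$ and $g$ are large, starting from the largest values. The total cost, weighted by scale, is of order $1/\varepsilon$.

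After symmetrization, the code assigns a noise level to each observation. We bound what a noisy copy of $(f,g)$ at that level reveals about the observation's random sign. These information terms telescope, so the number of scales does not enter the bound.

What remains is a penalty on points where $f$ and $g$ are both large, and Assumption 4.1 controls it. A potential argument then converts (1) into (i). The full proofs are in Appendix C. ∎

**Remark 4.4.** Assumption 4.1 can hold with a parameter much smaller than $\theta(P,\varepsilon)$. Suppose $(X,Y)$ is jointly Gaussian, in any dimension, with largest linear canonical correlation $r<1$. Hypercontractivity [7] gives
$$P(A\times B)\le P_X(A)^{1/(1+r^2)}P_Y(B)^{1/2}.$$
So (1) and (2) hold with $R=1$ and $\theta=1/(1-r^2)$.

Let $V$ be the unregularized correlation operator of [2]. It is the contraction between the closed ranges of $\Sigma_X$ and $\Sigma_Y$, extended by zero, that satisfies $\Sigma_{YX}=\Sigma_Y^{1/2}V\Sigma_X^{1/2}$.

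**Corollary 4.5.** Let $\varepsilon_n\to0$.

1. For every profile $\sigma$, the minimax risk in Theorem 4.3(iii) tends to zero if and only if $n\varepsilon_n/\theta_\sigma(\varepsilon_n)\to\infty$. In that case kernel CCA is uniformly consistent.
2. If $V$ is compact and $n\varepsilon_n/\theta(P,\varepsilon_n)\to\infty$, then $\|\hat V-V\|\to0$ in probability.

## 5 Discussion

### 5.1 Elaboration on Main Result

**Sample complexity.** To reach a small error $\alpha$ at index $\theta$, order $\theta/(\varepsilon\alpha^2)$ observations are sufficient. In the worst case they are also necessary.

**Polynomial decay.** Suppose $\sum_js_j^p\le K$. Then $js_j^p\le K$, and hence
$$\theta(P,\varepsilon)\le\max\{p,1+\log K\}.$$
The rate is $(n\varepsilon)^{-1/2}$, with no logarithm of $n$ or $\varepsilon$. For $p=2$ one can take $K=1+\chi^2(P\,\|\,P_X\otimes P_Y)$, so this divergence enters only through the square root of its logarithm. For $p>2$, no density is required.

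**Slower decay.** The profile $\sigma_j\asymp\exp(-(\log j)^a)$, with $0<a<1$, has $\theta_\sigma\asymp(\log(1/\varepsilon))^{1-a}$. The profile $\sigma_j\asymp1/\log j$ has $\theta_\sigma\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The full logarithm appears only when the profile does not tend to zero.

### 5.2 Comparison with Prior Works

**Kernel and linear CCA.** Corollary 4.5(2) has the hypotheses and operator-norm conclusion of [2], with $\theta/n$ in place of $n^{-1/3}$. Fan and Lian [8] give rates for canonical functions under regularity conditions. Gao et al. [9] study the sample complexity of linear CCA. Chen and Sanz-Alonso [10] give cross-covariance bounds that are sharp for Gaussian data. Whitened features of a bounded kernel need not have Gaussian-type tails with a uniform constant.

**Matrix concentration.** Since $\theta(P,\varepsilon)\le1+\log(1/\varepsilon)$, inequality (1) recovers a bound of Rudelson type for every law, including $X=Y$.

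**Sparse graphs.** Bounds without logarithms are known for random graphs [11, 12] and their regularized Laplacians [6]. They are the closest precedents for (1), and concern features that are coordinate vectors. The idea of treating jointly large coordinates separately is due to Kahn and Szemerédi [11].

**Techniques.** The proof draws on several earlier ideas.

- The code combines the perceptron argument [13] with sample compression [14].
- Gaussian smoothing of bilinear forms comes from [15].
- Information about symmetrization signs is used in [16], and information across scales in [17].
- Offset symmetrization is from [18].
- The potential in Lemma C.6 follows [19, 20].
- On a finite-rank block we compare the whitened sample covariance with the identity, as Cheng et al. [21] do for ridge regression.

A ratio of logarithms resembling $\theta$ also appears in mean estimation for product measures [22].

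### 5.3 Future Research Direction

The rate is sharp at each value of the index, and the consistency threshold is sharp for each profile. For a fixed intermediate profile, our bounds leave the rate between $\theta_\sigma/t$ and $\sqrt{\theta_\sigma/t}$. We also do not give rates for the regularization bias or for the $L^2$ error of the canonical functions.

# Appendix

## A Glossary

We regard all functions as functions of $z=(x,y)$, and write $(f_1,f_2)$ for $(f,g)$.

| Notation | Meaning |
|---|---|
| $t,\ \delta$ | $n\varepsilon$ and $(\theta t)^{-1/2}$, so that $\delta\theta=1/(\delta t)=\sqrt{\theta/t}$ |
| $\mathcal F$ | pairs in $\mathcal H_X\times\mathcal H_Y$ with both squared norms at most $1/\varepsilon$ |
| $M,\ h$ | pointwise maximum and minimum of $\lvert f_1\rvert$ and $\lvert f_2\rvert$ |
| $\ell(v)$ | $\theta+\log_+(v^2/R)$ |
| $\ell,\ w$ | $\ell(M)$ and $\min\{1,t/\ell\}$ |
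| stage | an integer $c$ with $1/(2\theta)<2^c\le1/\varepsilon$ |
| $\lambda_c$ | $\theta+\log_+(2^c/R)$ |

Suprema over $\mathcal F$ are taken over a fixed countable dense subset, so near-maximizers can be chosen measurably. This does not change the supremum in (1).

## B Classical Tools

**Proposition B.1 (I-MMSE Formula [23]).** Let $F$ be a square-integrable random vector in a Euclidean space, and let $\mathcal G$ be a $\sigma$-field. Let $\gamma$ be standard Gaussian and independent of both. Put
$$\operatorname{mmse}(s\mid\mathcal G)=\mathbb E\|F-\mathbb E[F\mid\mathcal G,\sqrt sF+\gamma]\|^2.$$
Then
$$I(F;\sqrt sF+\gamma\mid\mathcal G)=\tfrac12\int_0^s\operatorname{mmse}(u\mid\mathcal G)\,du.$$
The function $\operatorname{mmse}$ is nonincreasing in both $s$ and $\mathcal G$.

**Proposition B.2 (Matrix Bernstein [24]).** Let $S_i$ be independent centered symmetric $d\times d$ matrices with $\|S_i\|\le L$. If $v=\|\sum_i\mathbb ES_i^2\|$, then
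$$\mathbb E\Big\|\sum_iS_i\Big\|\le\sqrt{2v\log(2d)}+\tfrac13L\log(2d).$$

We also use $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ for positive operators.

## C Proofs

### C.1 Small Sets

**Lemma C.1.** Assumption 4.1 holds with $\theta=\theta(P,\varepsilon)$.

*Proof.* For each $r\ge0$ with $2^r\le1/\varepsilon$, we have $s_{2^r}<e2^{-r/\theta}$. Choose $F_r$ of rank less than $2^r$ with $\|T-F_r\|\le e2^{-r/\theta}$. Let $\Pi_r$ project onto $(\ker F_r)^\perp$. Then $\|T(I-\Pi_r)\|\le e2^{-r/\theta}$.

Let $d_r(x)$ be the sum of squares of an orthonormal basis of the range of $\Pi_r$. Set $R=1+\sum_r4^{-r}d_r$, so $\mathbb ER\le3$.

Put $\eta=\max\{\mathbb E[R\mathbf 1_A],\varepsilon\}$. The claim is trivial if $\eta\ge1$. Otherwise choose $r$ with $2^r\le\eta^{-1/4}<2^{r+1}$. We have
$$\|\Pi_r\mathbf 1_A\|\le\int_A\sqrt{d_r}\,dP_X\le2^r\sqrt{\eta P_X(A)}.$$
Hence $\|T\mathbf 1_A\|\le(2e+1)\eta^{1/(4\theta)}\sqrt{P_X(A)}$. Finally, $P(A\times B)=\langle T\mathbf 1_A,\mathbf 1_B\rangle$. ∎

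### C.2 Multiscale Compression

In Sections C.2–C.4, Assumption 4.1 holds and $t\ge128\theta$. Pairs in $\mathcal F$ satisfy $M^2\le1/\varepsilon$ pointwise.

If $1\le v^2\le1/\varepsilon$, the largest integer $c$ with $2^c\lambda_c(z)\le v^2$ is a stage. We call it the *stage of $v$ at $z$*. Since $\lambda_{c+1}\le2\lambda_c$, it satisfies
$$2^c\lambda_c\le v^2\le4\cdot2^c\lambda_c,\qquad\lambda_c\le\ell(v)\le3\lambda_c.\tag{3}$$

A *gauge* is a fixed measurable function $\Omega_c(z,u)\in[0,1]$ that is even in $u$, nondecreasing in $|u|$, and zero when $u^2<2^c/4$. We write $\Omega_c(f)$ for $z\mapsto\Omega_c(z,f(z))$.

**Lemma C.2 (Compression).** Let $(f_1,f_2)\in\mathcal F$ be a function of $\mathbf Z$ and of independent uniform signs $\xi\in\{\pm1\}^n$. Fix a gauge for each stage.

Using extra randomness, one can construct words $\omega_c$, each extending the words of larger stages. The word $\omega_c$ names a set $U_c$ of used indices. Together with $(Z_i)_{i\in U_c}$, it determines $f_{1,c}\in\mathcal H_X$ and $f_{2,c}\in\mathcal H_Y$. Put
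$$U=\bigcup_cU_c,\qquad P'_cu=\frac1n\sum_{i\notin U_c}u(Z_i),$$
$$\mathcal N_c=\bigcup_{a=1,2}\{f_a^2\ge2^c\lambda_c,\ |f_{a,c}|<|f_a|/2\}.$$
The following hold, where each $\Xi$ denotes a nonnegative random variable with $\mathbb E\Xi^2\lesssim1$.

(a) $\sum_{i\in U}h(Z_i)^2+\sum_c2^c|U_c|\lesssim1/\varepsilon$, and $|U|\le n/2$.

(b) $\sum_c2^c(P+P'_c)(e^{2\lambda_c}\mathbf 1_{\mathcal N_c})\lesssim1$.

(c) For bounded functions $\psi_c$ determined by $(f_{1,c},f_{2,c})$,
$$\sum_c2^c\big[P'_c\psi_c-(1-|U_c|/n)P(e^{\psi_c}-1)\big]\le\Xi/t.$$

(d) For $a=1,2$,
$$\sum_c2^c(P+P'_c)\Omega_c(f_{a,c})\lesssim\sum_c2^cP_n\Omega_c(2f_a)+\Xi/t.$$

(e) $\sum_c2^cI(\xi;\omega_c\mid\mathbf Z)\lesssim1/\varepsilon$.

*Proof.* **Step 1: construction.** Put $q_c=2^c\min\{1,R/2^c\}^2$. Then
$$\sum_cq_c\le4R,\qquad q_ce^{4\lambda_c}\ge2^ce^{2\lambda_c}.\tag{4}$$

Start with $f'_1=f'_2=0$ and no used indices. Process the stages in decreasing order. At stage $c$, call $z$ *missed on side $a$* if $f_a(z)^2\ge2^c\lambda_c(z)$ and $|f'_a(z)|<|f_a(z)|/2$. Each side has three kinds of move.

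- *Sample miss.* Give each unused, missed observation the weight $q_ce^{4\lambda_c}$. The move is available if the total exceeds $nPq_c$.
- *False alarm.* Give each unused observation with $|f'_a|>2|f_a|$ the weight $\Omega_c(f'_a)$. The move is available if the total exceeds $(nP\Omega_c(f'_a)+1)/8$.
- *Population miss.* Put the measure $q_ce^{4\lambda_c}dP$ on the missed set. The move is available if its mass exceeds $Pq_c$.

While some move is available, take the first in a fixed order and draw a location $z$ in proportion to the weights. If the location is an observation, mark its index as used.

Let $m$ be $4\cdot2^{-c/2}(f_a-f'_a)(z)$ rounded toward zero, and put $\tau=m2^{c/2}/4$. Add $\tau k_a(z,\cdot)$ to $f'_a$, where $k_a$ is the kernel of side $a$. Append the label (kind, side, $m$) and the location to the word. An observation is recorded by its index.

When no move is available, append a stop symbol. This defines $\omega_c$, $U_c$ and $f_{a,c}=f'_a$.

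**Step 2: progress.** Every move has $|m|\ge1$ and $|f_a(z)|\le2|(f_a-f'_a)(z)|\le4|\tau|$. A miss also has $m^2\ge\lambda_c(z)$. The move reduces $\|f_a-f'_a\|^2$ by
$$2\tau(f_a-f'_a)(z)-\tau^2k_a(z,z)\ge\tau^2.$$
Therefore
$$\sum_{\text{moves}}2^cm^2\le32/\varepsilon.\tag{5}$$
There are at most $64\theta/\varepsilon\le n/2$ moves, and (a) follows. No miss move is available when a stage ends, so (4) gives (b).

**Step 3: change of measure.** Given $\mathbf Z$, define a reference measure $\mu_{\mathbf Z}$ on words that end with the stop of stage $c$. It is the product of the following weights, each evaluated at the stage where its symbol occurs.

A stop has weight $1/2$. A move label has weight $2^{-|m|-1}/12$, where $m\neq0$. The location has weight
$$\frac{q_c(Z_i)}{nPq_c},\qquad\frac{\Omega_c(f'_a)(Z_i)+1/n}{nP\Omega_c(f'_a)+1},\qquad\frac{q_c\,dP}{Pq_c}$$
for the three kinds respectively. Indices may not repeat. The function $f'_a$ is computed from the preceding part of the word, so $\mu_{\mathbf Z}$ does not involve $(f_1,f_2)$ or $\xi$.

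Let $L_c$ be the number of stops in the word plus $8\sum m^2$. Given $(\mathbf Z,\xi)$, the density of $\omega_c$ with respect to $\mu_{\mathbf Z}$ is at most $e^{L_c}$. Indeed, a stop contributes a factor $2$, and a move contributes at most
$$12\cdot2^{|m|+1}\max\{8,e^{4m^2}\}\le e^{8m^2}.$$
By (5) and geometric summation, the constructed words satisfy
$$\sum_c2^cL_c\lesssim1/\varepsilon.\tag{6}$$

For any word, let $S_c=\sum_{i\notin U_c}\psi_c(Z_i)-(n-|U_c|)P(e^{\psi_c}-1)$. We claim that
$$\mathbb E\int e^{S_c}\,d\mu_{\mathbf Z}\le1.\tag{7}$$

Fix the labels and the tuple of distinct indices. Integrating out the unused observations gives a factor at most $1$, because $xe^{1-x}\le1$. Now integrate the locations in reverse order. Each observation gives $1/n$, and each population location gives $1$.

There are at most $n^r$ tuples of $r$ indices. The label sequences are prefix-free and the label weights sum to $1$, so their total weight is at most $1$. This proves (7).

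**Step 4: consequences.** By (7) and the density bound, the constructed word satisfies $\mathbb Ee^{S_c-L_c}\le1$. Thus $\mathbb E(S_c-L_c)_+^2\le2$. Together with (6) and $\sum_c2^c\le2/\varepsilon$, this gives (c).

Taking $\psi_c=0$ in (7) shows that the total mass $|\mu_{\mathbf Z}|$ has mean at most $1$. Comparing with the normalized reference measure gives
$$I(\xi;\omega_c\mid\mathbf Z)\le\mathbb EL_c+\mathbb E\log|\mu_{\mathbf Z}|\le\mathbb EL_c.$$
With (6), this proves (e).

For (d), write $\Omega=\Omega_c(f_{a,c})$. No false alarm move is available when the stage ends, so
$$P'_c\Omega\le P_n\Omega_c(2f_a)+P\Omega/8+1/n.$$
Apply (c) with $\psi_c=-\Omega$. Since $1-e^{-\Omega}\ge\Omega/2$ and $|U_c|\le n/2$,
$$\sum_c2^c(P\Omega/4-P'_c\Omega)\le\Xi/t.$$
These two inequalities and $\sum_c2^c/n\le2/t$ prove (d). ∎

### C.3 The Symmetrized Process

Continue in the setting of Lemma C.2. Let $F$ be the projection of $(f_1,f_2)$ onto the product of the spans of the sample features. Given $\mathbf Z$, let $\gamma=(\gamma_1,\gamma_2)$ be standard Gaussian in that finite-dimensional space and independent of everything else. Put $W_c=F+2^{c/2}\gamma$.

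**Lemma C.3 (Telescoping Information).** Let $(I_c)$ partition $\{1,\dots,n\}$, with $I_c$ determined by $(\mathbf Z,\omega_c)$. Let $\mathcal G_c$ be generated by $\mathbf Z$, $\omega_c$ and the signs indexed by $\bigcup_{c'>c}I_{c'}$. For $i\in I_c$, set $b_i=\mathbb E[\xi_i\mid\mathcal G_c,W_c]$. Then
$$\mathbb E\sum_c2^c\sum_{i\in I_c}b_i^2\lesssim1/\varepsilon.$$

*Proof.* By Pinsker's inequality and subadditivity of entropy, $\frac12\sum_{i\in I_c}b_i^2$ is at most the relative entropy of the conditional law of $\xi_{I_c}$ from the uniform law. The chain rule therefore gives
$$\tfrac12\mathbb E\sum_{i\in I_c}b_i^2\le I(\xi;\omega_c\mid\mathbf Z)+I(\xi_{I_c};W_c\mid\mathcal G_c).$$
Lemma C.2(e) handles the first term.

Let $\mathcal G_c^+$ be generated by $\mathcal G_c$ and $\xi_{I_c}$, so $\mathcal G_c^+\subset\mathcal G_{c-1}$. Since the noise is independent, the second term equals $I(F;W_c\mid\mathcal G_c)-I(F;W_c\mid\mathcal G_c^+)$. By Proposition B.1, applied given $\mathbf Z$, its product with $2^c$ is
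$$\frac12\int_0^1\big[\operatorname{mmse}(u2^{-c}\mid\mathcal G_c)-\operatorname{mmse}(u2^{-c}\mid\mathcal G_c^+)\big]\,du.$$
For each $u$,
$$\operatorname{mmse}(u2^{-c}\mid\mathcal G_c^+)\ge\operatorname{mmse}(u2^{-(c-1)}\mid\mathcal G_{c-1}).$$
So the sum over $c$ telescopes to at most $\frac12\mathbb E\|F\|^2\le1/\varepsilon$. ∎

Define the penalty of a pair by
$$\Psi=\delta M^2w+\delta h^2\ell\,\mathbf 1\{\ell\le t\}+hM\,\mathbf 1\{\ell>t\}.$$

**Proposition C.4 (Offset Bound).** For every pair in $\mathcal F$ that is a function of $(\mathbf Z,\xi)$,
$$\mathbb E\frac1n\sum_i\xi_if_1(Z_i)f_2(Z_i)\lesssim\delta\theta+\mathbb EP_n\Psi.$$

*Proof.* We will use the following consequence of $\theta\le t$:
$$\ell>4t\quad\Longrightarrow\quad Re^t\le M^2e^{-\ell/2}\ \text{ and }\ e^{-\ell/4}\lesssim1/\ell\le\delta w.\tag{8}$$

**Step 1: noise levels.** Apply Lemma C.2 with
$$\Omega_c(z,u)=\mathbf 1\{2^c\le Re^t,\ u^2\ge2^c\lambda_c/4\}.$$
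Put $i$ in $I_c$ for the largest stage $c$ such that $2^c\le R(Z_i)e^t$ and at least one of the following holds:

- $2^c\le R(Z_i)$;
- $i\in U_c$;
- $\Omega_c(f_{a,c})(Z_i)=1$ for some $a$.

Write $\nu_i=2^c$. Stage $0$ always qualifies, so $1\le\nu_i\le R(Z_i)e^t$.

By (8), $\sum_c2^c\Omega_c(2f_a)\lesssim\min\{M^2,Re^t\}\lesssim M^2w$. Lemma C.2(a) and (d) then give
$$\mathbb E\frac1n\sum_i\nu_i\lesssim1+\mathbb EP_n(M^2w).\tag{9}$$

**Step 2: smoothing.** Evaluate at $Z_i$, and write
$$(f_1+\sqrt{\nu_i}\gamma_1)(f_2+\sqrt{\nu_i}\gamma_2)=f_1f_2+N_i.$$
Given everything except $\gamma$, the variable $N_i$ has mean zero and second moment at most $2\nu_iM^2+\nu_i^2$. For $i\in I_c$, the left side is determined by $(\mathbf Z,W_c)$. Hence
$$\mathbb E[\xi_if_1f_2]=\mathbb E[b_i(f_1f_2+N_i)].$$

For $|b|\le1$, we have $|bx|\le\nu b^2/\delta+\min\{\delta x^2/\nu,|x|\}$. Apply this to both summands. By Lemma C.3, the terms containing $b_i^2$ contribute $O(1/(\delta t))=O(\delta\theta)$ to the average. It remains to bound the average of
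$$\min\{\delta(2M^2+\nu_i),\ 2M\sqrt{\nu_i}+\nu_i\}+\min\{\delta h^2M^2/\nu_i,\ hM\}.\tag{10}$$

**Step 3: the first minimum.** Use its first entry when $\ell\le4t$. Use its second entry and (8) otherwise. In both cases it is $O(\delta\nu_i+\delta M^2w)$, and (9) applies.

**Step 4: the second minimum.** If $\ell>t$, it is at most $hM\le\Psi$. If $\ell\le t$ and $M<1$, it is at most $\delta h^2\le\Psi$.

Otherwise let $c$ be the stage of $M$. Then $2^c\le M^2\le Re^t$. If $i\in U_c$ or $Z_i\notin\mathcal N_c$, stage $c$ qualifies in Step 1. So $\nu_i\ge2^c\ge M^2/(4\ell)$, and the minimum is at most $4\delta h^2\ell$.

In the remaining case, $\nu_i\ge\min\{2^c,R/2\}\ge2^ce^{-\lambda_c}/2$. By (3), the minimum is at most $\delta M^4/\nu_i\lesssim\delta2^ce^{2\lambda_c}$. These terms contribute $O(\delta)$ by Lemma C.2(b). ∎

### C.4 Bounding the Penalty

**Proposition C.5.** Let $(f_1,f_2)\in\mathcal F$ be a function of $\mathbf Z$ with $P_nf_1^2,P_nf_2^2\le1$. Then $\mathbb E(P+P_n)\Psi\lesssim\delta\theta$.

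*Proof.* When $\ell>t$, the arithmetic-geometric mean inequality gives both $hM\le\delta\theta M^2w+\delta h^2\ell$ and $hM\le\delta\theta M^2+\delta th^2$. Therefore
$$\Psi\lesssim\delta(\theta M^2w+h^2\ell),\qquad\Psi\lesssim\delta(\theta M^2+h^2\min\{\ell,t\}).$$
Since $P_nM^2\le2$, it suffices to prove
$$\mathbb EP(M^2w)\lesssim1,\qquad\mathbb EP(h^2\ell)\lesssim\theta,\qquad\mathbb EP_n(h^2\min\{\ell,t\})\lesssim\theta.\tag{11}$$

**Step 1: sizes of the encoded sets.** Write $\bar\lambda_c=\min\{\lambda_c,t\}$. Apply Lemma C.2 with
$$\Omega_c(z,u)=\frac{\bar\lambda_c}{2t}\mathbf 1\{u^2\ge2^c\lambda_c/4\}+\frac\theta{2t}\mathbf 1\{u^2\ge2^c\theta/4\}.$$
Geometric summation gives $t\sum_c2^c\Omega_c(2f_a)\lesssim f_a^2$. Define
$$A_c=\{x:f_{1,c}^2\ge2^c\theta/4\},\qquad B_c=\{y:f_{2,c}^2\ge2^c\theta/4\},$$
and $\alpha_c=2^c(P_X(A_c)+P_Y(B_c))$. Lemma C.2(d) gives
$$\sum_{a,c}2^cP\big(\bar\lambda_c\mathbf 1\{f_{a,c}^2\ge2^c\lambda_c/4\}\big)+\theta\sum_c\alpha_c\lesssim1+\Xi.\tag{12}$$
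In particular, $\mathbb E\sum_c\alpha_c(1+\alpha_c)\lesssim1/\theta$.

If $M\ge1$ has stage $c$ at $z$, then $M^2w\le4\cdot2^c\bar\lambda_c$. Also, either $z\in\mathcal N_c$ or $f_{a,c}^2\ge2^c\lambda_c/4$ for some $a$. Thus (12) and Lemma C.2(b) prove the first bound in (11).

**Step 2: the small-set condition.** For $\Lambda\in\{\theta,2\theta,4\theta,\dots\}$, let
$$D=\{x\in A_c:\Lambda\le\lambda_c(x)<2\Lambda\}.$$
Suppose $\Lambda\ge2\theta$ and $D$ is nonempty. On $D$ we have $1\le R\le2^ce^{-\Lambda/2}$. It follows that $\varepsilon\le e^{-\Lambda/2}$ and $\mathbb E[R(X)\mathbf 1_D(X)]\le\alpha_ce^{-\Lambda/2}$, where the expectation is over a fresh $X$. Assumption 4.1 gives
$$2^cP(D\times B_c)\le7\alpha_c(1+\alpha_c)e^{-\Lambda/(8\theta)}.$$
This is also trivially true for $\Lambda=\theta$. Since $\sum_\Lambda\Lambda^2e^{-\Lambda/(16\theta)}\lesssim\theta^2$, we obtain
$$\mathbb E\sum_c2^cP\big(\lambda_c^2e^{\lambda_c/(32\theta)}\mathbf 1_{A_c\times B_c}\big)\lesssim\theta.\tag{13}$$

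**Step 3: the population term.** There are three cases at a point $z$.

- If $\ell>2\ell(h)$, then $h^2\le M^2e^{-\ell/2}$. Hence $h^2\ell\lesssim M^2/\ell\le M^2w$.
- If $\ell\le2\ell(h)$ and $h<1$, then $h^2\ell\le2\theta$.
- Otherwise let $c$ be the stage of $h$. By (3), $h^2\ell\lesssim2^c\lambda_c^2$ and $h^2\min\{\ell,t\}\lesssim2^c\lambda_c\bar\lambda_c$. Moreover, $z\in\mathcal N_c\cup(A_c\times B_c)$.

The second bound in (11) now follows from the first, from (13), and from Lemma C.2(b).

**Step 4: the empirical term.** Used observations contribute at most $(t/n)\sum_{i\in U}h(Z_i)^2\lesssim1$. For the others, apply the three cases above and Lemma C.2(b). It remains to show
$$\mathbb E\sum_c2^cP'_c(\lambda_c\bar\lambda_c\mathbf 1_{A_c\times B_c})\lesssim\theta.$$
Use Lemma C.2(c) with
$$\psi_c=\frac{\lambda_c\bar\lambda_c}{32\theta t}\mathbf 1_{A_c\times B_c},$$
and multiply by $32\theta t$. Since $e^{\psi_c}-1\le\psi_ce^{\lambda_c/(32\theta)}$, the sum in question is at most the left side of (13) plus $32\theta\,\mathbb E\Xi$. ∎

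**Proof of Theorem 4.2.** Introduce a ghost sample and swap each observation with its ghost at random. For a large absolute constant $C$,
$$\mathbb E\sup_{\mathcal F}\big[(P_n-P)(f_1f_2)-C(P_n+P)\Psi\big]\le2\,\mathbb E\sup_{\mathcal F}\frac1n\sum_i\big[\xi_if_1f_2-C\Psi\big](Z_i).$$
Proposition C.4, applied to near-maximizers, bounds the right side by $O(\delta\theta)$. Now take a near-maximizer for (1) and apply Proposition C.5. The absolute value is covered by replacing $f_1$ with $-f_1$. This proves (1).

For (2), put $\beta_X=\varepsilon^{-1/2}\|(P_n-P)k_X(X,\cdot)\|$, and define $\beta_Y$ likewise. Then $\mathbb E\beta_X^2,\mathbb E\beta_Y^2\le1/t$.

The function $f=(\hat f_j-P_n\hat f_j)/2$ has $P_nf^2\le1$. Its squared norm for the kernel $(1+k_X)/2$ is at most $1/\varepsilon$. Define $g$ likewise. Then
$$|\hat\rho_j-\operatorname{Cov}(\hat f_j,\hat g_j)|\le4|(P_n-P)(fg)|+\beta_X\beta_Y.$$
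Apply (1) to the enlarged kernels. ∎

### C.5 Canonical Correlations

Let $\phi_X=k_X(X,\cdot)-\mathbb Ek_X(X,\cdot)$, so $\|\phi_X\|\le2$. Put
$$\tilde\Gamma_X=P_n(\phi_X\otimes\phi_X)+\varepsilon I,\qquad Q_X=\tilde\Gamma_X^{-1/2}\Gamma_X^{1/2}.$$
Use the same notation for $Y$, and drop the subscript in statements about one view. The norm of $Q$ can be large, but the next lemma controls it on fixed subspaces.

**Lemma C.6 (Inverse Moments).** For every bounded linear $G:\mathcal H\to\mathbb R^d$ and every integer $p\ge1$,
$$\big(\mathbb E\operatorname{Tr}(G\tilde\Gamma^{-1}G^*)^p\big)^{1/p}\le e^{4p/t}\big(\operatorname{Tr}(G\Gamma^{-1}G^*)^p\big)^{1/p}.$$

*Proof.* For $K\succeq tI$, put $S=GK^{-1}G^*$ and $\Phi(K)=\operatorname{Tr}S^p$. The function $\Phi$ is convex and decreasing. Its gradient is $-pH$, where $H=K^{-1}G^*S^{p-1}GK^{-1}$.

Let $\beta=\langle\phi,K^{-1}\phi\rangle\le4/t$ and $v=GK^{-1}\phi/\sqrt{1+\beta}$. Put $S_x=S-xvv^*$ for $x\in[0,1]$. By Sherman–Morrison, $\Phi(K+\phi\otimes\phi)=\operatorname{Tr}S_1^p$.

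We have $(1+\beta)vv^*\preceq\beta S$, and hence $vv^*\preceq\beta S_x$. Thus the moments $y_r(x)=v^*S_x^rv$, defined on the range of $S_x$, satisfy $y_{-1}\le\beta$. Hölder's inequality gives
$$y'_{p-1}=-\sum_{r=0}^{p-2}y_ry_{p-2-r}\ge-(p-1)y_{-1}y_{p-1}\ge-(p-1)\beta y_{p-1}.$$
Since $\frac{d}{dx}\operatorname{Tr}S_x^p=-py_{p-1}(x)$, it follows that
$$\Phi(K+\phi\otimes\phi)\le\Phi(K)-p\kappa\langle\phi,H\phi\rangle,\qquad\kappa=e^{-4p/t}.$$
By convexity, $\mathbb E\Phi(K+\phi\otimes\phi)\le\Phi(K+\kappa\Sigma)$. Replacing the observations one at a time gives
$$\mathbb E\Phi(n\tilde\Gamma)\le\Phi(tI+\kappa n\Sigma)\le\kappa^{-p}\Phi(n\Gamma).\qquad∎$$

**Proof of Theorem 4.3(i).** Put $\theta=\theta(P,\varepsilon)$ and $\Delta=\sqrt{\theta/t}$. The claim is trivial if $t<128\theta$, so assume otherwise.

**Step 1: replacing the cross-covariance.** Let
$$\tilde V=\tilde\Gamma_Y^{-1/2}P_n(\phi_Y\otimes\phi_X)\tilde\Gamma_X^{-1/2},\qquad V^\circ=Q_YV_\varepsilon Q_X^*.$$
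Lemma C.1 and Theorem 4.2, applied to the features $\phi_X/2$ and $\phi_Y/2$, give $\mathbb E\|\tilde V-V^\circ\|\lesssim\Delta$.

Next, $\tilde\Gamma_X-\hat\Gamma_X=P_n\phi_X\otimes P_n\phi_X$. So $J_X=\tilde\Gamma_X^{-1/2}\hat\Gamma_X^{1/2}$ satisfies $\|J_X\|\le1$ and $\|J_X-I\|\le\beta_X$. Also $\|\tilde V-J_Y\hat VJ_X^*\|\le\beta_X\beta_Y$. Therefore
$$\mathbb E\|\hat V-V^\circ\|\lesssim\Delta.\tag{14}$$
By Weyl's inequality, it remains to compare $\rho_j$ with the singular values $\rho_j^\circ$ of $V^\circ$.

**Step 2: decay of $\rho_k$.** The map sending $u$ to the centered function $\Gamma^{-1/2}u$ is a contraction into $L^2$. Its squared Hilbert–Schmidt norm is $\operatorname{Tr}(\Sigma\Gamma^{-1})\le1/\varepsilon$. The operator $V_\varepsilon$ is $T$ composed with this map for $X$ and its adjoint for $Y$. Hence $\rho_k\le s_k$ and $\sum_k\rho_k^2\le1/\varepsilon$.

For $k\le N=\lfloor1/\varepsilon\rfloor$, we have $s_k^\theta\le e^\theta/(ek)$. Thus
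$$\sum_k\rho_k^{3\theta}\le e^{3\theta}\sum_{k\le N}(ek)^{-3}+s_N^\theta/\varepsilon\le e^{3\theta}.\tag{15}$$

**Step 3: upper deviation.** Write $V_\varepsilon=\sum_k\rho_kv_k\otimes u_k$, and let
$$V^\circ_{\ge j}=\sum_{k\ge j}\rho_k\,Q_Yv_k\otimes Q_Xu_k.$$
A finite truncation of this sum equals $(\tilde\Gamma_Y^{-1/2}G_Y^*)(G_X\tilde\Gamma_X^{-1/2})$. Here $G_X$ has rows $\sqrt{\rho_k}\,\Gamma_X^{1/2}u_k$, and $G_Y$ has rows $\sqrt{\rho_k}\,\Gamma_Y^{1/2}v_k$. On both sides, $G\Gamma^{-1}G^*=\operatorname{diag}(\rho_k)$.

Take $p=\lceil3\sqrt{\theta t}\rceil$ and $x=3\theta/p\le\Delta$. Lemma C.6, Cauchy–Schwarz, Fatou's lemma and (15) give
$$\mathbb E\rho_j^\circ\le\mathbb E\|V^\circ_{\ge j}\|\le e^{4p/t}\Big(\sum_{k\ge j}\rho_k^p\Big)^{1/p}\le e^{4p/t}\rho_j^{1-x}e^x\le\rho_j+O(\Delta).\tag{16}$$
The last step uses $\rho_j^{1-x}e^x\le\rho_j+ex$ and $p/t\lesssim\Delta$.

**Step 4: lower deviation.** Suppose $\rho_j>0$. Consider the whitened coordinates $\zeta=(\langle\Gamma_X^{-1/2}u_k,\phi_X\rangle)_{k\le j}$. They satisfy $|\zeta|^2\le4/\varepsilon$ and $\mathbb E\zeta\zeta^\top\preceq I$. Put $D_X=\|(P_n-P)\zeta\zeta^\top\|$, and define $D_Y$ likewise. Proposition B.2 gives
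$$\mathbb E\min\{1,D_X+D_Y\}\lesssim\sqrt{\log(2j)/t}.$$

On the span of $\Gamma_X^{-1/2}u_1,\dots,\Gamma_X^{-1/2}u_j$, the quadratic form of $\tilde\Gamma_X$ is at most $1+D_X$ times that of $\Gamma_X$. The same holds for $Y$. By the max-min principle,
$$\rho_j^\circ\ge\frac{\rho_j}{\sqrt{(1+D_X)(1+D_Y)}}.$$
Inequality (15) implies $\rho_j\le ej^{-1/(3\theta)}$. Hence
$$\mathbb E(\rho_j-\rho_j^\circ)_+\lesssim\rho_j\sqrt{\log(2j)/t}\lesssim\Delta.$$
Finally, $|\rho_j^\circ-\rho_j|=(\rho_j^\circ-\rho_j)+2(\rho_j-\rho_j^\circ)_+$. Combine this with (14) and (16). ∎

### C.6 Lower Bounds

**Proof of Theorem 4.3(ii) and (iii).**

**Step 1: a family of laws.** Fix $1\le N\le1/\varepsilon$, $0<q\le1/2$ and $0<x\le1/4$. Let $X$ equal each of $\pm e_1,\dots,\pm e_N$ with probability $\varepsilon/2$, and $0$ otherwise. Let $Y=\zeta X$ with $\zeta\in\{1,-1,0\}$.

Under $P^{(0)}$, the law of $\zeta$ given $X$ is $(q/2,\,q/2,\,1-q)$. Under $P^{(a)}$, for $1\le a\le N$, it changes to $(q/2+x,\,q/2,\,1-q-x)$ when $X=\pm e_a$.

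All means vanish, and $\Sigma_X,\Sigma_Y\preceq\varepsilon I$. The cross-covariance is $0$ under $P^{(0)}$ and $\varepsilon x\,e_a\otimes e_a$ under $P^{(a)}$. So $\rho_1=0$ in the first case and $\rho_1\ge x/2$ in the second.

All these laws have $s_j=0$ for $j>2N+1$. They also have $s_4\le\sqrt q$. To see this, impose the three linear conditions $u(\pm e_a)=0$ and $\mathbb E[u(X)\mid Y=0]=0$. Then $\|Tu\|^2\le\mathbb E[u(X)^2\mathbf 1\{Y\ne0\}]\le q\|u\|^2$.

**Step 2: testing.** Suppose that
$$n\,\mathrm{KL}(P^{(a)}\|P^{(0)})\le\tfrac12\log(eN).\tag{17}$$
Let $L_a$ be the likelihood ratio of the sample, and put
$$L'=\frac1N\sum_aL_a\mathbf 1\{L_a\le e^3N\}.$$
We have $\mathbb E_a(\log L_a)_+\le\frac12\log(eN)+1$. Markov's inequality therefore gives $\mathbb E_0L'\ge1/2$.

The perturbations $P^{(a)}-P^{(0)}$ have disjoint supports, so $\mathbb E_0L_aL_b=1$ for $a\ne b$. Hence $\mathbb E_0L'^2\le1+e^3$.

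By the Paley–Zygmund inequality, $\mathbb E_0\min\{1,N^{-1}\sum_aL_a\}\gtrsim1$. Every test between the null and the mixture thus has total error bounded below by an absolute constant. Thresholding an estimator at $x/4$ shows that its maximal risk is $\gtrsim x$.

**Step 3: parameters for (ii).** Take $q=1/2$ and $N=\lfloor e^{\theta_0}/9\rfloor$. Every law in the family has index at most $\log(e(2N+1))\le\theta_0$, and $\log(eN)\gtrsim\theta_0$.

The relative entropy is at most the $\chi^2$-divergence, which is $6\varepsilon x^2$. So (17) holds for $x$ a small constant times $\min\{1,\sqrt{\theta_0/t}\}$.

**Step 4: parameters for (iii).** Let $j\ge3$ attain the maximum defining $\theta_\sigma(\varepsilon)$. Take $N=\lfloor(j-1)/2\rfloor$ and $q=\sigma_j^2/2$. By Step 1, all the laws obey the profile. Moreover,
$$\mathrm{KL}(P^{(a)}\|P^{(0)})\le\varepsilon(q/2+x)\log(1+2x/q)\le\varepsilon x\log(e/q)\le2\varepsilon x\log(e/\sigma_j).$$
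Since $\log(eN)\gtrsim\log(ej)$, condition (17) holds for $x$ a small constant times $\min\{1,\theta_\sigma/t\}$. ∎

### C.7 Consistency

**Proof of Corollary 4.5.** Part 1 follows from Theorem 4.3(i) and (iii).

For part 2, note that
$$V_\varepsilon=\Gamma_Y^{-1/2}\Sigma_Y^{1/2}\,V\,\Sigma_X^{1/2}\Gamma_X^{-1/2}.$$
The outer factors are self-adjoint contractions that converge strongly to the projections onto the closed ranges. Since $V$ is compact, $V_\varepsilon\to V$ in norm. By (14), it suffices to show $\|V^\circ-V_\varepsilon\|\to0$ in probability.

By (16) and compactness, the terms with $k\ge j$ contribute arbitrarily little once $j$ and $n$ are large. For each of the finitely many other terms,
$$\rho_k(Q_Yv_k\otimes Q_Xu_k-v_k\otimes u_k)=Q_Yv_k\otimes(Q_X-I)V_\varepsilon^*v_k+(Q_Y-I)V_\varepsilon u_k\otimes u_k.\tag{18}$$

Lemma C.6 with $p=1$ gives $\mathbb E\|Qy\|^2\lesssim\|y\|^2$ for every deterministic $y$. For fixed $f\in\mathcal H$,
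$$(Q-I)\Gamma^{1/2}f=\tilde\Gamma^{-1/2}(\Gamma-\tilde\Gamma)f+(\tilde\Gamma^{1/2}-\Gamma^{1/2})f.$$
This tends to zero in $L^1$, because $\mathbb E\|\Gamma-\tilde\Gamma\|\lesssim n^{-1/2}$ and $t\to\infty$. Also $\Gamma^{1/2}f\to\Sigma^{1/2}f$.

By approximation, $\mathbb E\|(Q-I)y\|\to0$ uniformly over $y$ in any compact subset of the closed range of $\Sigma$. The vectors $V_\varepsilon^*v_k$ and $V_\varepsilon u_k$ lie within $o(1)$ of two such sets, namely the images of the unit balls under $V^*$ and $V$. So (18) tends to zero in probability. ∎
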